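# Self-Play Destabilizes Fictitious Cross-Play: Sharp Exploitability Bounds and a Convergent Variant

Claude

*Autonomous unpublished manuscript*

## Abstract

Fictitious Cross-Play (FXP) is designed to learn a global Nash equilibrium (NE) in two-team zero-sum games. Its main policy plays itself with probability $\eta$ and a stored population otherwise, while counter policies exploit the main policy's past versions. The ratio $\eta$ is understood to trade speed against the risk of a local NE, so it ought to be harmless when every response is globally optimal. We show that it is not. With exact responses and uniform meta-solvers, FXP converges in every symmetric game if either self-play or cross-play is removed. With both present, it fails in Rock-Paper-Scissors for every $\eta\in(0,1)$, every initial main policy, and all but at most three initial counter policies. For payoffs in $[-1,1]$, its worst-case limiting exploitability is $0$ at $\eta=0$ and exactly $1/2$ at every $\eta\in(0,1)$. We prove that two changes each restore convergence: annealing $\eta$ to zero, or training the counter policies against their own population half of the time. No smaller fraction works for all self-play ratios.

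## 1 Introduction

Large multi-agent reinforcement learning systems rarely train against a single kind of opponent. They mix the current policy, its past checkpoints, and sometimes exploiters trained to beat it [3, 23]. Fictitious Cross-Play (FXP), proposed by Xu et al. [25], is a compact version of this recipe for mixed cooperative-competitive games. It trains one main policy and one counter population, and performs well in domains ranging from matrix games to simulated football.

Xu et al. give no convergence theorem for FXP. Their analysis concerns local NEs, in which teammates who learn separately miss a profitable joint deviation. In that account, the cost of a large self-play ratio $\eta$ is a higher chance of being trapped. This raises a more basic question. *If local traps are removed, so that every response is globally optimal, does FXP converge?*

There is good reason to expect so. Without cross-play, self-play gives fictitious play a rate of $1/(\eta t)$, whatever the size of the game. Without self-play, the two populations also converge. Nevertheless, the combination is unstable. Near equilibrium, a self-playing main policy compensates for the bias of the stored population. The counter policy exploits the compensation, and in doing so creates a new bias.

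In this work, we answer the question for uniform meta-solvers and the discrete iteration itself. We first prove that FXP fails in Rock-Paper-Scissors (RPS) for every $\eta\in(0,1)$ (Theorem 1). Then we prove convergence in all games for two modifications, both of which keep the counter policy's opponent fixed within an iteration (Theorems 2 and 3). Finally, we determine the worst case of the unmodified algorithm (Theorem 4). However small $\eta>0$ is, the limiting exploitability can be arbitrarily close to $1/2$, and it is never larger.

## 2 Related Work

Fictitious play converges in two-player zero-sum games [20]. Its continuous-time analysis [10, 12] extends to inexact responses [17] and to zero-sum networks [8], and our positive results use this Lyapunov technique. Convergence can be very slow [1, 6, 24], and the averages need not settle at a single equilibrium [19]. In all these examples, however, exploitability tends to zero. In general-sum games, fictitious play can cycle with geometrically growing phases [22], and its worst-case approximation guarantee is $1/2$ [5, 9]. Our worst-case construction borrows the idea of a long cycle from that work, but the game is zero-sum and the cycle is sustained by self-play.

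Responding to a mixture of past and anticipated play underlies derivative-action fictitious play [21], neural fictitious self-play [11], and anticipatory and optimistic fictitious play [4, 16]. These methods use anticipation to stabilize or accelerate learning. We find that it has the opposite effect in FXP.

Work on two-team games studies the failure of gradient methods [14], coordination within fictitious play [7], and the limits of the team best-response oracle [18] in Policy-Space Response Oracles (PSRO) [15]. The obstruction found here remains under perfect coordination. We know of no earlier convergence theorem for FXP, and no earlier counterexample with exact responses.

## 3 Preliminary

### 3.1 Symmetric Two-Team Games

Both teams have the same finite set $\Pi$ of joint pure strategies. The utility satisfies $U(x,y)=-U(y,x)\in[-1,1]$ and is extended bilinearly to $\mathbb R^\Pi$. A policy is a point of the simplex $\Delta=\Delta(\Pi)$. For $y\in\mathbb R^\Pi$, let

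$$e(y)=\max_{x\in\Delta}U(x,y),\qquad \mathrm{BR}(y)=\arg\max_{x\in\Delta}U(x,y).$$

A policy $y$ has *exploitability* $e(y)\ge0$, and we call it a *global NE* if $e(y)=0$. The team exploitability of [25] is $2e(y)$.

### 3.2 Fictitious Cross-Play

The inner loop of FXP moves the main policy $\pi$ toward a best response to $\eta\pi+(1-\eta)\sigma$, where $\sigma$ is the population mixture. We model exact training by a fixed point of this loop.

**Definition 1 ($\eta$-response).** A policy $\pi$ is an $\eta$-response to $\sigma$ if $\pi\in\mathrm{BR}(\eta\pi+(1-\eta)\sigma)$. Equivalently,

$$\eta U(x,\pi)+(1-\eta)U(x-\pi,\sigma)\le0\qquad\text{for all }x\in\Delta.\tag{1}$$

The left side is antisymmetric in $(x,\pi)$ and affine in each argument. Hence an $\eta$-response exists by the minimax theorem.

Write $\pi_M^t,\pi_C^t$ for the main and counter policies of iteration $t$, and set

$$M_t=\sum_{s\le t}\pi_M^s,\qquad C_t=\sum_{s\le t}\pi_C^s,\qquad S_t=M_t+C_t.$$

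The main, counter and joint population averages are $m_t=M_t/t$, $c_t=C_t/t$ and $\sigma_t=S_t/(2t)$.

**Definition 2 (FXP).** Given $\pi_M^1,\pi_C^1\in\Delta$ and ratios $\eta_t\in[0,1]$, the policy $\pi_M^{t+1}$ is an $\eta_t$-response to $\sigma_t$, and $\pi_C^{t+1}$ is a pure best response to $m_t$. The output is $\sigma_t$.

This is Algorithm 3 of [25] with exact responses and uniform meta-solvers. All our results hold for arbitrary tie-breaking.

**Remark.** We allow correlated team policies, but the counterexamples do not need them. In Theorem 4 all policies are pure. For RPS, let one agent either choose Rock or defer to a teammate who chooses Paper or Scissors. Independent randomization then realizes every mixture of the three moves.

## 4 A Motivating Example

### 4.1 Self-Play Without Cross-Play

Without the counter population, self-play is beneficial. The following observation is a form of the be-the-leader argument [13].

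**Proposition 1.** *Let $\eta\in(0,1)$. If each $\pi_M^{t+1}$ is an $\eta$-response to $m_t$, then $e(m_t)\le1/(\eta t)$ in every game.*

Cross-play without self-play also converges, as a special case of Theorem 2 below.

### 4.2 Self-Play With Cross-Play

Index the moves of RPS by $\mathbb Z_3$, with $i+1$ beating $i$, so that $U(i,y)=y_{i-1}-y_{i+1}$. The unique NE is $u=(\frac13,\frac13,\frac13)$.

**Theorem 1.** *Run FXP on RPS with $\eta_t\to\eta\in(0,1)$. Let $\pi_M^1$ be arbitrary, and let $\pi_C^1$ be any policy other than the three cyclic shifts of $(0,\frac13,\frac23)$. Then*

$$\limsup_{t\to\infty}e(\sigma_t)\ \ge\ \frac{\eta}{3(1+\eta)}.$$

*Moreover, neither $m_t$ nor $\pi_M^t$ converges to $u$.*

All proofs are in Appendix A. To see the mechanism, note that near $u$ the main policy is the one that makes its whole training mixture equal to $u$. If the population has too much Rock, the main policy shifts weight equally to Paper and Scissors. The best response to this shift is Scissors. The counter policy therefore moves from Rock to Scissors, and then to Paper, going around the cycle *backward*. It never faces its own past, so losing to its predecessors costs it nothing. The phases lengthen geometrically, and the averages do not settle.

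## 5 Method

The two theorems of this section also hold for inexact responses. The right side of (1) may be replaced by $\epsilon_t\to0$, and the counter policy may be any $\epsilon_t$-best response.

### 5.1 Annealing the Self-Play Ratio

When $\eta=0$, the main policy is scored against $M_t+C_t$ and the counter policy against $M_t$. The block matrix $\left(\begin{smallmatrix}U&U\\U&0\end{smallmatrix}\right)$ is antisymmetric, so the classical argument for fictitious play applies to the pair.

**Theorem 2.** *If $\eta_t\to0$, then FXP satisfies $e(\sigma_t)\to0$ and $e(m_t)\to0$ in every game and from every initialization.*

By Theorems 1 and 2, a schedule with limit $\eta<1$ guarantees convergence **if and only if** $\eta=0$. The team RPS experiment of Xu et al. uses uniform meta-solvers, and their Appendix B.1 records that $\eta$ was decayed geometrically. Our results give a reason for this choice.

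### 5.2 Countering the Joint Population

Annealing gives up self-play in the long run. An alternative is to let the counter policy best respond to

$$\mu_t=(1-\alpha)m_t+\alpha c_t.$$

We call this algorithm $\mathrm{FXP}_\alpha$. The original algorithm has $\alpha=0$, while $\alpha=\frac12$ gives $\mu_t=\sigma_t$. The counter policy still trains against a fixed opponent, which is the property that [25] uses to escape local NEs.

**Theorem 3.** *If $\eta_t\to\eta\in[0,1]$, then $\mathrm{FXP}_{1/2}$ satisfies $e(\sigma_t)\to0$ in every game and from every initialization. If $\eta>0$ and the global NE is unique, then the main policy $\pi_M^t$ itself converges to it.*

The choices $\alpha=0$ and $\alpha=\frac12$ resemble the main exploiters and league exploiters of AlphaStar [23], although our theorems do not cover that system.

### 5.3 Connections to Other Meta-Solvers

Xu et al. also sample opponents according to win rates. This gives no general protection. Add an independent fair bonus of $\pm2$ to the outcome of each match. Expected utilities are unchanged and all win rates equal $\frac12$. Their sampling rules then become uniform, and our counterexamples apply.

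A Nash meta-solver behaves differently. If $\sigma_t$ is instead an NE of the game restricted to the joint population, then $U(\pi_M^s,\sigma_t)\le0$ for $s\le t$. Hence

$$e\big(\eta_t\pi_M^{t+1}+(1-\eta_t)\sigma_t\big)=(1-\eta_t)U(\pi_M^{t+1},\sigma_t)\le\min_{s\le t}\|\pi_M^{t+1}-\pi_M^s\|_1 .$$

The right side tends to zero by compactness, as in the analysis of double oracle [2]. So in that case the main policy's training mixture approaches the set of global NEs.

## 6 Worst-Case Analysis

The bound in Theorem 1 vanishes with $\eta$, which suggests that a small constant ratio might be safe. In larger games it is not.

**Theorem 4.** *Fix a constant ratio $\eta\in(0,1)$.*

*(a) In every game and from every initialization, FXP satisfies*

$$e(\sigma_t)\le\frac12+\frac1{2t}\left\lceil\frac{1-\eta}{2\eta}\right\rceil .$$

*(b) Let $\epsilon>0$ and $0\le\alpha<(1-\eta)/2$. There are a game and an initialization such that every run of $\mathrm{FXP}_\alpha$ uses only pure policies and satisfies, for all $t\ge1$,*

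$$e(\sigma_t)\ge\frac12-\epsilon,\qquad \min\{e(m_t),\,e(\pi_M^t)\}\ge\frac{1-\eta}{1+\eta}-\epsilon .$$

Taking $\alpha=0$ and using Theorem 2, we obtain the exact worst case of FXP over games and initializations:

$$\sup\ \limsup_{t\to\infty}e(\sigma_t)=\begin{cases}0,&\eta=0,\\[2pt] 1/2,&0<\eta<1.\end{cases}$$

Discarding the counter population from the output does not help. At the default ratio $\eta=0.2$ of [25], the main population can have exploitability arbitrarily close to $2/3$ forever. Part (b) also shows that every $\alpha<\frac12$ fails for some $\eta$. Thus $\frac12$ is the smallest weight for which Theorem 3 holds.

The game in (b) has two long cycles of strategies, $P_i$ and $B_i$. The main policy plays $P_i$, the counter policy answers with $B_i$, and $P_{i+1}$ beats all the recent $B$'s. However, $P_{i+1}$ loses slightly to $P_i$. Self-play therefore delays each move of the main policy by a fixed fraction of the elapsed time. As a result, recent checkpoints always make up almost the whole population, and they share a weakness.

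## 7 Conclusion

The self-play ratio of FXP affects convergence even when there are no local traps. With uniform meta-solvers, every constant ratio in $(0,1)$ fails in RPS and has worst-case limiting exploitability $1/2$. Annealing the ratio or countering the joint population restores convergence. These results concern exact or asymptotically exact responses, and they do not contradict the finite-budget experiments of [25]. We have not tested the modified algorithm with neural policies, and we have not classified the weights $\alpha\ge(1-\eta)/2$ other than $\frac12$.

## A Full Proof of Theorems

### A.1 Three Lemmas

**Lemma 1.** *If $\pi\in\mathrm{BR}(Z+\rho\pi)$ with $\rho\ge1$, then $e(Z+\pi)\le e(Z)$.*

*Proof.* We have $e(Z+\rho\pi)=U(\pi,Z)\le e(Z)$. The function $e$ is convex, and $Z+\pi$ lies on the segment from $Z$ to $Z+\rho\pi$. ∎

**Lemma 2.** *Consider $\mathrm{FXP}_\alpha$ with $\eta_t\to\eta$ and response errors tending to zero. Interpolate $M_t,C_t$ linearly from $M_0=C_0=0$. Every sequence $T\to\infty$ has a subsequence along which $(M_{sT},C_{sT})/T$ converges uniformly in $s\in[0,1]$ to a Lipschitz path $(\bar M,\bar C)$ starting at zero. With $\bar S=\bar M+\bar C$, for almost every $s$,*

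$$\bar M'(s)\text{ is an }\eta\text{-response to }\frac{\bar S(s)}{2s},\qquad \bar C'(s)\in\mathrm{BR}\big((1-\alpha)\bar M(s)+\alpha\bar C(s)\big).$$

*Proof.* The rescaled paths have derivatives in $\Delta\times\Delta$. Pass to a subsequence along which the paths converge uniformly and their derivatives converge weakly in $L^2$. By convexity, the limiting derivatives lie in $\Delta\times\Delta$ almost everywhere.

Fix a pure $x$. The left side of (1) is affine in $\pi$, with coefficients that converge uniformly on $[s_0,1]$ for every $s_0>0$. Integrating over any measurable subset of $[s_0,1]$ and taking the limit shows that (1) holds almost everywhere. There are finitely many pure $x$, so the first claim follows. The same argument applies to the inequality $U(x-\pi_C^{t+1},\mu_t)\le\epsilon_t$. ∎

We use Lemma 2 with the standard envelope identity. For a Lipschitz path $Z$ and almost every $s$,

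$$\frac{d}{ds}e(Z(s))=U(x,Z'(s))\qquad\text{for all }x\in\mathrm{BR}(Z(s)).\tag{2}$$

Indeed, the function $e(Z(\cdot))-U(x,Z(\cdot))$ is nonnegative and vanishes at $s$.

For a sequence $i_t\in\mathbb Z_3$, a *block* is a maximal interval on which $i_t$ is constant. A *switch* at time $t$ is *forward* if $i_t=i_{t-1}+1$ and *backward* if $i_t=i_{t-1}-1$. We write $[i_t=j]$ for the indicator of $i_t=j$.

**Lemma 3.** *For $t\ge0$, let $x(t),v(t)\in\mathbb R^{\mathbb Z_3}$ have coordinate sum zero and satisfy*

$$x(t+1)=x(t)+v(t),\qquad v_j(t+1)=v_j(t)+1-3[i_t=j],\qquad x_{i_t-1}(t)\ge0\ge x_{i_t+1}(t).$$

*Suppose that $x$ is bounded and that there are infinitely many switches, all forward. Then $v(t)=(1,0,-1)$ for some $t$.*

*Proof.* Discard the first block, and number the others consecutively so that block $r$ has value $r \bmod 3$. Let it start at $\tau_r$ and have length $n_r$. Put

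$$w_r=-v_{r+1}(\tau_r-1),\qquad q_r=-x_{r+1}(\tau_r).$$

The coordinate $x_{r+1}$ is nonnegative at $\tau_r-1$ and nonpositive throughout block $r$. Its successive increments from time $\tau_r-1$ are $-w_r,1-w_r,2-w_r,\dots$. Evaluating it at the first and last times of the block gives

$$0\le q_r\le w_r,\qquad w_r\ge(n_r-1)/2.\tag{3}$$

At time $\tau_{r+1}$ the three coordinates are as follows. The first row is computed backward from $\tau_{r+2}$.

| coordinate | $v$ | $x$ |
|---|---|---|
| $r$ | $1-w_{r+2}-n_{r+1}$ | $-q_{r+2}+n_{r+1}w_{r+2}+\binom{n_{r+1}}2$ |
| $r+1$ | $1-w_r+n_r$ | $-q_r-n_rw_r+\binom{n_r+1}2$ |
| $r+2$ | $1-w_{r+1}$ | $-q_{r+1}$ |

Both columns sum to zero, so

$$w_r+w_{r+1}+w_{r+2}=3+n_r-n_{r+1},\tag{4}$$

$$q_r+q_{r+1}+q_{r+2}=n_{r+1}w_{r+2}-n_rw_r+\binom{n_r+1}2+\binom{n_{r+1}}2.\tag{5}$$

We claim that $n_r$ never increases. Otherwise, shift the indices in (3)–(5) so that $n_1>n_0$. Then $w_1\ge\frac12$, and

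$$n_0(n_0+1)+(n_1-1)w_2\ \le\ (n_0+1)w_0+w_1\ <\ (n_0+1)(3+n_0-n_1).$$

The first inequality uses (5) and $q_r\le w_r$, and the second uses (4). Hence $(n_0,n_1)=(1,2)$. Now $w_0+w_1+w_2=2$, and the first inequality gives $w_0\ge2w_2$.

Since every increase is from 1 to 2, all later lengths lie in $\{1,2\}$. Also, if $n_2=1$, then (4) gives $w_3=w_0+2$. Four cases remain.

- **$n_2=2$.** Then $w_2\ge\frac12$, which forces $(w_0,w_1,w_2,w_3)=(1,\frac12,\frac12,2)$. Equation (5) gives $q_1+q_2+q_3=7$, contradicting (3).
- **$(n_2,n_3)=(1,2)$.** Then $w_2+w_3+w_4=2$, so $w_0=w_2=0$ and $w_1=w_3=2$. Equation (5) gives $q_1=2$ at $r=0$, but $q_1+q_2+q_3=1$ at $r=1$.
- **$(n_2,n_3,n_4)=(1,1,2)$.** Then $w_3+w_4+w_5=2$, although $w_3\ge2$ and $w_4\ge\frac12$.
- **$(n_2,n_3,n_4)=(1,1,1)$.** Then $w_5=w_2$, and $q_3+q_4+q_5=w_2-w_0-1<0$.

Each case is impossible, which proves the claim. So $n_r$ is eventually a constant $n$. By (4), $w_r$ is eventually 3-periodic with sum 3 over a period. Summing (5) over a period gives $3n^2\le9$, so $n=1$.

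Each $v_j$ now cycles through values $z,z-2,z-1$, starting from a time with $i_t=j$. Boundedness of $x$ forces $z=1$. Thus $v(t)=(1,0,-1)$ at all late times with $i_t=0$. ∎

### A.2 Proof for Proposition 1

We have $\pi_M^{t+1}\in\mathrm{BR}(M_t+\rho\pi_M^{t+1})$ with $\rho=t\eta/(1-\eta)$. By Lemma 1, $e(M_t)$ is nonincreasing for $t\ge t_0=\lceil1/\eta-1\rceil$. Since also $e(M_t)\le t$, we get $e(M_t)\le t_0\le1/\eta$ for all $t$. ∎

### A.3 Proof for Theorem 1

For $y\in\Delta$, we have $U(i,y)-U(i+1,y)=3y_{i-1}-1$. The three payoffs sum to zero, so they differ by at most $3e(y)$. Therefore

$$i\in\mathrm{BR}(y)\iff y_{i-1}\ge\tfrac13\ge y_{i+1},\qquad\text{and}\qquad e(y)\ge\max_j|y_j-\tfrac13|.\tag{6}$$

Put $k_t=(1-\eta_t)/(2\eta_t)$, $k=\lim k_t>0$ and $h_t=k_t/t$. Assume for contradiction that

$$\limsup e(\sigma_t)<\frac1{6(k+1)}=\frac\eta{3(1+\eta)}.\tag{7}$$

All times below exceed a sufficiently large $t_0$.

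**Step 1: the recursion near equilibrium.** Define $X(t)=3(M_t-tu)$ and $v(t)=6t(u-\sigma_t)$. Both have coordinate sum zero. We have $0<h_t<1$, and (6) and (7) give $h_t|v_j(t)|<1$.

Thus $y=u+h_tv(t)/3$ is a policy with full support. It satisfies $\eta_ty+(1-\eta_t)\sigma_t=u$. Any $\eta_t$-response $\pi$ therefore lies in $\mathrm{BR}(\pi-y)$, and

$$e(\pi-y)=U(\pi,\pi-y)=U(y,\pi-y).$$

Since $y$ has full support, all three moves earn the same payoff against $\pi-y$. This forces $\pi=y$. Writing $i_t=\pi_C^{t+1}$, we obtain

$$X(t+1)=X(t)+h_tv(t),\qquad v_j(t+1)=(1-h_t)v_j(t)+1-3[i_t=j],\tag{8}$$

$$X_{i_t-1}(t)\ge0\ge X_{i_t+1}(t).\tag{9}$$

For $j\ne i_t$, we will repeatedly use two consequences of (8).

- The number $v_j(t+1)-1$ has the same sign as $v_j(t)$.
- The increment $v_j(t+1)-v_j(t)$ lies in $(0,1]$ if $v_j(t)\ge0$, and in $[1,2)$ if $v_j(t)\le0$.

There are infinitely many switches. Otherwise $i_t=i$ eventually, so $v_{i+1}\ge1$ eventually. Since $\sum h_t=\infty$, this gives $X_{i+1}\to\infty$, contradicting (9).

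**Step 2: there is no backward switch.** Suppose that $i_{a-1}=i+1$ and $i_a=i$. By (9), $X_{i-1}(a-1)\le0\le X_{i-1}(a)$. Hence $v_{i-1}(a-1)\ge0$ and $v_{i-1}(a)\ge1$. Until $i-1$ is played, $v_{i-1}$ stays at least 1, and $X_{i-1}(t)>0$ for $t>a$. By (9), this excludes the move $i+1$. So the next switch is backward, and by induction all later ones are.

Let $g_{t_0}=1$, $g_{t+1}=g_t/(1-h_t)$ and $G_t=\sum_{t_0<s\le t}g_s$. Then

$$g_{t+1}v_j(t+1)=g_tv_j(t)+g_{t+1}(1-3[i_t=j]).$$

Take consecutive blocks $[a,b)$ and $[b,c)$ after the first backward switch, with values $i$ and $i-1$. Since $v_{i-1}(a)\ge1$, $v_{i+1}(b)\ge1$ and the coordinates sum to zero,

$$g_bv_{i-1}(b)\ge G_b-G_a,\qquad g_bv_i(b)\le-(G_b-G_a).\tag{10}$$

By (9), $X_i(b)\le0\le X_i(c)$. Summing (8) gives

$$0\le\sum_{t=b}^{c-1}h_tv_i(t)\le\sum_{t=b}^{c-1}\frac{k_t}{tg_t}\big((G_t-G_b)-(G_b-G_a)\big).$$

So $G_b-G_a$ is at most a weighted average of the nonnegative increasing sequence $G_t-G_b$. Replacing $k_t$ by $k$ changes this average by a factor $1+o(1)$ as $b\to\infty$. The weights are then decreasing, so the weighted average is at most the unweighted one. By convexity of $G$, the latter is at most $(G_c-G_b)/2$.

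Hence $G_b-G_a\le(\frac12+o(1))(G_c-G_b)$. Summing the resulting geometric series over earlier blocks gives $G_b-G_a\ge(\frac12-o(1))G_b$.

Next, $(t+1)g_{t+1}-tg_t=(1+k_t)g_{t+1}$, so $G_t/(tg_t)\to1/(k+1)$. By (10),

$$e(\sigma_b)\ge U(i+1,\sigma_b)=\frac{v_{i-1}(b)-v_i(b)}{6b}\ge\frac{G_b-G_a}{3bg_b}\ge\frac{1-o(1)}{6(k+1)}.$$

This contradicts (7). Therefore all switches are forward.

**Step 3: the block lengths are bounded.** At a forward switch into $i$ at time $a$, (9) gives

$$X_{i+1}(a-1)\ge0\ge X_{i+1}(a),\qquad v_{i+1}(a-1)\le0,\qquad v_{i+1}(a)\le1.\tag{11}$$

Take consecutive blocks $[a,b)$ and $[b,c)$ of lengths $n$ and $n'$. By cyclic symmetry, let their values be 0 and 1. From $v_0(c-1)\le0$ we get $v_0(b)\le1-n'$. Also $v_2(b)\le1$ and $v_1(a)\le1$. Thus

$$n'-2\le v_1(b)\le n+1.$$

Suppose that $n'>n\ge7$. Then $v_1(b)\ge n-1$. Going backward in time gives $v_1(a+s)\ge s-1$ for $1\le s\le n$, and then $v_1(a)>-2$ and $v_1(a-1)>-4$. Since $X_1(a-1)\ge0$ and $h_{t+1}/h_t\to1$,

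$$X_1(a+6)\ge\big(-4-2+0+1+2+3+4+o(1)\big)h_a>0.$$

This contradicts (9), because $i_{a+6}=0$. Hence $n'\le\max\{n,9\}$, and the lengths are bounded.

**Step 4: the initialization is exceptional.** For each coordinate, (11) now occurs with bounded gaps. Since $v_j(t+1)\le\max\{v_j(t),0\}+1$, each $v_j$ is bounded above. The coordinates sum to zero, so $v$ is bounded. Each $X_j$ crosses zero with bounded gaps and has steps $O(1/t)$. Hence $x(t)=X(t)/h_t$ is bounded, and $X(t)\to0$.

By (8),

$$x(t+1)=x(t)+v(t)+o(1),\qquad v_j(t+1)=v_j(t)+1-3[i_t=j]+o(1).$$

A diagonal subsequence of the time shifts of $(x,v,i)$ therefore converges pointwise to a sequence satisfying the hypotheses of Lemma 3. Thus $(1,0,-1)$ is a limit point of $v(t)$.

On the other hand, $v(t)=-X(t)-3C_t+t(1,1,1)$ and $C_t\in\pi_C^1+\mathbb Z^3$. It follows that $3\pi_C^1$ is an integer vector, congruent modulo 3 to $(z-1,z,z+1)$ for some integer $z$. Its entries are nonnegative and sum to 3, so it is a cyclic shift of $(0,1,2)$. This was excluded, so (7) is false.

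**Step 5: the main population.** Suppose that $m_t\to u$. Then every limit in Lemma 2 has $\bar M'=u$. Substituting $\pi=u$ in (1) gives $e(\bar S(s))=0$ almost everywhere, and by continuity at $s=1$. Hence $e(\sigma_t)\to0$, a contradiction. Finally, $\pi_M^t\to u$ would imply $m_t\to u$. ∎

### A.4 Proof for Theorem 2

Every limit in Lemma 2 has $\bar M'\in\mathrm{BR}(\bar S)$ and $\bar C'\in\mathrm{BR}(\bar M)$ almost everywhere. By (2),

$$\frac d{ds}\big(e(\bar S)+e(\bar M)\big)=U(\bar M',\bar M'+\bar C')+U(\bar C',\bar M')=0.$$

So $e(\bar S(1))+e(\bar M(1))=0$. Since the sequence of times was arbitrary, $2e(\sigma_t)+e(m_t)\to0$. Both terms are nonnegative. ∎

### A.5 Proof for Theorem 3

Now $\bar C'\in\mathrm{BR}(\bar S)$, so (2) gives $\frac d{ds}e(\bar S)=U(\bar C',\bar M')$. If $\eta>0$, then (1) with $x=\bar C'$ yields

$$\eta\,U(\bar C',\bar M')\le\frac{1-\eta}{2s}\,U(\bar M'-\bar C',\bar S)\le0.$$

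If $\eta=0$, then $\bar M'\in\mathrm{BR}(\bar S)$ as well. The derivative then also equals $U(\bar M',\bar C')$, so it is zero. In both cases $e(\bar S(1))\le0$, and hence $e(\sigma_t)\to0$.

Let $z_t=\eta_t\pi_M^{t+1}+(1-\eta_t)\sigma_t$. By (1), $e(z_t)\le(1-\eta_t)e(\sigma_t)+\epsilon_t\to0$. If the global NE is unique, then both $z_t$ and $\sigma_t$ converge to it. When $\eta>0$, so does $\pi_M^{t+1}=(z_t-(1-\eta_t)\sigma_t)/\eta_t$. ∎

### A.6 Proof for Theorem 4

Put $\lambda=2\eta/(1-\eta)$. The main response at time $t$ is characterized by $\pi\in\mathrm{BR}(S_t+\lambda t\pi)$.

**Part (a).** For $t\ge t_0=\lceil1/\lambda\rceil$, Lemma 1 gives

$$e(S_{t+1})\le e(S_t+\pi_M^{t+1})+1\le e(S_t)+1.$$

For $t\le t_0$, we have $e(S_t)\le2t$. Thus $e(S_t)\le t+t_0$ for all $t$, and dividing by $2t$ proves (a).

**Part (b): the game.** The bound on $\alpha$ allows us to fix $\gamma$ with

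$$\frac\alpha{1-\alpha}<\gamma<\frac1{1+\lambda}=\frac{1-\eta}{1+\eta},$$

within $\epsilon/2$ of the upper endpoint. Let $\kappa=1+\gamma\in(1,2)$. Take a large even $n$ and $\beta\in[n^{-2/3},2n^{-2/3}]$.

The strategies are $P_i$ and $B_i$, with indices modulo $n$. If $2n=2^N$, they can be identified with the joint actions of $N$ agents with two actions each. Write $\langle d\rangle\in\{0,\dots,n-1\}$ for the residue of $d$, and define

$$U(B_l,P_i)=\gamma-\frac{\kappa\langle l-i\rangle}n,\qquad U(B_l,B_i)=0,\qquad U(P_l,P_i)=-\beta\Big(1-\frac{2\langle l-i\rangle}n\Big)\quad(l\not\equiv i).$$

Antisymmetry determines the other entries, and all entries lie in $[-1,1]$. In particular, $U(P_{i+d},B_i)=1-\kappa d/n$ for $1\le d\le n$. The initialization is $(\pi_M^1,\pi_C^1)=(P_1,B_1)$.

Set

$$\delta=\frac{\beta\lambda}2,\qquad \zeta=\frac2n+\beta(1+\lambda),\qquad \omega=\frac1{4n\zeta}.$$

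Then $\delta,\zeta=\Theta(n^{-2/3})$ and $\omega=\Theta(n^{-1/3})$. For large $n$,

$$\zeta<\tfrac14,\qquad 18\zeta<\omega\le1,\qquad(1-\delta)^{n/2-1}\le\frac1{2n},$$

$$1-(1-\delta)^r>\frac{r+1}n\ \ (1\le r\le n-2),\qquad 1-(1-\delta)^r\ge\frac{3(r+1)}{2n}\ \ (1\le r\le n/2).\tag{12}$$

By concavity in $r$, it suffices to check (12) at the endpoints. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $t$.

**Comparing main responses.** Let

$$A_t(x,y)=\lambda t\,U(x,y)+U(x-y,S_t).$$

By (1), a pure strategy $x$ with $A_t(x,y)>0$ for all other pure $y$ is the unique $\eta$-response.

Suppose that all main checkpoints so far are $P$'s and all counter checkpoints are $B$'s. Let $M_t(i)$ and $C_t(i)$ count the occurrences of $P_i$ and $B_i$. Put $\theta=\beta\lambda t$ and $D_i(t)=A_t(P_{i+1},P_i)$. Direct calculation gives

$$U(B_i-B_{i-1},M_t)=\kappa\big(M_t(i)-t/n\big),\tag{13}$$

$$D_i(t)+\theta=\kappa\big(C_t(i)-t/n\big)-\beta\big(M_t(i)+M_t(i+1)\big)+2\beta(1+\lambda)t/n.\tag{14}$$

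For integers $l<p<l+n$, we also have

$$A_t(P_p,P_l)=\sum_{i=l}^{p-1}D_i(t)+(p-l-1)\theta,\tag{15}$$

$$A_t(P_p,P_l)\ge\kappa\sum_{i=l}^{p-1}\big(C_t(i)-t/n\big)-2\zeta t.\tag{16}$$

Inequality (16) uses $|U(P_i,P_{i'})|\le\beta$ and $(2+\lambda)\beta\le2\zeta$.

By (14), $D_i(0)=0$, and

$$\text{each iteration changes }D_i\text{ by at least }\kappa-\zeta>\tfrac12\text{ if it adds }B_i,\text{ and by at least }-\zeta\text{ otherwise.}\tag{17}$$

For large $n$ and $t\ge1$, the coefficient of $\beta$ in $D_i(t)$ is negative. So only countably many values of $\beta$ allow $D_i(t)=0$ with integer counts. We choose $\beta$ outside this set.

**The induction hypothesis.** We prove that the pairs $(\pi_M^t,\pi_C^t)$ follow the list

$$(P_1,B_1),\ (P_2,B_1),\ (P_2,B_2),\ (P_3,B_2),\ \dots,$$

either staying in place or advancing one position at each iteration. The *label* of a checkpoint is its index in this list before reduction modulo $n$.

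Let the pair at time $t$ be $(P_q,B_j)$, with labels $q\in\{j,j+1\}$. For $1\le i<q$, let $T_i$ be the last time the main label was $i$. For $1\le i<j$, let $R_i$ be the last time the counter label was $i$. Put $T_i=R_i=0$ for $i\le0$, and note that $T_i\le R_i$ for $i<j$. We also maintain

$$D_i(T_i)>0,\qquad R_{i-1}\le(1-\delta)T_i\qquad(1\le i<q),\tag{18}$$

$$M_{R_i}(i+1)\ge\frac{R_i}n,\qquad R_i-T_i\ge\frac{R_i}{2n}\qquad(1\le i<j).\tag{19}$$

These conditions are vacuous at $t=1$. Assume the hypothesis at time $t$. It implies

$$T_{q-1-r}\le(1-\delta)^rt,\qquad R_{j-1-r}\le(1-\delta)^rt\qquad(r\ge0).\tag{20}$$

In particular,

$$\text{each population has at most }t/(2n)\text{ checkpoints with label at most }j-n/2.\tag{21}$$

Taking $r=\lfloor n^{3/4}\rfloor$ in (20) also shows that all but an $o(1)$ fraction of each population has label within $n^{3/4}$ of its current label.

**Step 1: the counter response.** For $1\le r\le n-2$, relations (12), (13) and (20) give

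$$U(B_q-B_{q-r-1},M_t)\ge\kappa\big(t-T_{q-r-1}-(r+1)t/n\big)>0.$$

All $B$'s earn zero against $c_t$, so the best $B$ against $\mu_t$ is $B_q$ or $B_{q-1}$. The concentration of labels gives

$$U(B_q,m_t)\ge\gamma-o(1).\tag{22}$$

Thus $B_q$ earns at least $(1-\alpha)\gamma-o(1)$ against $\mu_t$. Each $P$ earns at most $\alpha+\beta$, which is smaller for large $n$. The response is therefore $B_q$ or $B_{q-1}$.

If $q=j$, then $M_s(j)-s/n$ was nonnegative at $s=R_{j-1}$ and has strictly increased since. By (13), the response is $B_j$.

If $q=j+1$, the response is $B_j$ or $B_{j+1}$. In the second case, $R_j=t$ and $M_t(j+1)\ge t/n$. By (21), $M_t(j+1)\le t-T_j+t/(2n)$. This establishes (19) for $i=j$.

**Step 2: the main response.** Set $p=j+1$ if $D_j(t)>0$, and $p=j$ if $D_j(t)<0$. If $q=j+1$, then (17) and (18) force $p=j+1$. If $p=j$, then (17) gives $C_t(j)\le\zeta t$. We show that $P_p$ is the unique response by comparing it with three groups of strategies.

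*(i) The strategies $P_l$ with $p<l\le p+n/2$.* For $j<i\le j+n/2$, statement (21) gives $C_t(i)\le t/(2n)$. Hence $D_i(t)+\theta<0$ by (14) and $\zeta<\frac14$. Thus $D_p(t)<0$ for either value of $p$, and (15) gives

$$A_t(P_l,P_p)=D_p(t)+\sum_{i=p+1}^{l-1}\big(D_i(t)+\theta\big)<0.$$

*(ii) The strategies $P_l$ with $p-n/2<l<p$.* If $l=j$, then $A_t(P_p,P_l)=D_j(t)>0$. So let $l<j$.

First suppose that $t-R_l\le\omega R_l$, which implies $l\ge1$. For $l\le i<j$, we then have $t-R_i\le\omega R_i$, and (17)–(19) give

$$D_i(t)>\tfrac12(R_i-T_i)-\zeta(t-R_i)\ge\frac{R_i}{4n}-\zeta\omega R_i=0.$$

Hence $A_t(P_p,P_l)>0$ by (15).

Now suppose that $t-R_l>\omega R_l$. Put $r=j-l$ and $L=t-R_{l-1}$. Then $L>\omega t/2>9\zeta t$. By (12) and (20), also $(r+1)t/n\le2L/3$. Exactly $L$ counter checkpoints have labels in $[l,j]$. If $p=j$, omitting label $j$ removes at most $\zeta t$ of them. Since $p-l\le r+1$,

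$$\sum_{i=l}^{p-1}\big(C_t(i)-t/n\big)\ge L-\zeta t-\frac{2L}3>2\zeta t.$$

Hence $A_t(P_p,P_l)>0$ by (16).

*(iii) The strategies $B_l$.* All but an $o(1)$ fraction of the counter labels lie in $[p-1-n^{3/4},\,p-1]$. Therefore

$$U(P_p,c_t)\ge1-o(1).\tag{23}$$

It follows that

$$A_t(B_l,P_p)\le t\big((1+\lambda)\gamma+\beta-1+o(1)\big)<0.$$

Thus the main response is $P_p$. The main label advances only if $q=j$ and $D_j(t)>0$. In that case $T_j=t$, and (14) gives $\kappa C_t(j)>\theta+\kappa t/(2n)$. By (21), $C_t(j)\le t-R_{j-1}+t/(2n)$. Hence $t-R_{j-1}>\theta/\kappa\ge\delta t$, which establishes (18) for $i=j$.

When $q=j$ the counter label stays, and when $q=j+1$ the main label stays. The induction is complete.

**Step 3: exploitability.** By (22) and (23), for every $t\ge1$,

$$e(\sigma_t)\ge U(P_p,\sigma_t)\ge\frac{1-\beta-o(1)}2,\qquad e(m_t)\ge\gamma-o(1),\qquad e(\pi_M^t)\ge U(B_q,P_q)=\gamma.$$

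Taking $n$ large proves (b). ∎
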